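# A Polylogarithmic Conditioning Threshold for Strongly Convex Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a $C^2$ function over $m$ complementary pairs $0\le x\perp y\ge0$, assuming that its Hessian is everywhere within $\delta$ of the identity. If $\delta\le 1/(12(6+\log_2m))$, a piecewise sequential quadratic programming method with a new rule for changing branch converges from any starting point to a local minimizer, R-linearly with factor $1/2$. If $\delta\ge C(\log m)^{-1/8}$ and $m$ is large, every randomized method, even one using exact Hessians, needs $2^{m^{1/3}}$ evaluations in the worst case to reach M-stationarity with tolerance $2^{-\sqrt m}$. For every fixed $\delta>0$ the bound becomes $2^{\Omega(\sqrt m)}$, and the problem is PLS-hard when the tolerance is given in binary. The hard objectives are not quadratic, and the gap between the exponents $1$ and $1/8$ remains open.

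**Key Words.** MPCC, complementarity constraints, piecewise sequential quadratic programming, quasi-Newton method, global linear convergence, evaluation complexity, PLS.

## 1 Introduction

A mathematical program with complementarity constraints (MPCC) contains pairs of nonnegative quantities of which at least one must vanish. We consider the simplest such program,

$$\begin{array}{ll}\min & f(x,y)\\ \text{subject to} & 0\le x\ \perp\ y\ge0,\end{array}\tag{1}$$

where $x,y\in\Re^m$, $f$ is $C^2$, and for some $\delta\in[0,1/2]$,

$$\|\nabla^2f(z)-I\|\le\delta\qquad\text{for all } z=(x,y)\in\Re^{2m}.\tag{2}$$

The feasible set is a union of $2^m$ orthants, called branches, and this is the only source of difficulty. The constraint gradients are orthonormal, so the MPCC linear independence constraint qualification (MPCC-LICQ) holds at every feasible point. On any one branch, gradient projection converges linearly with factor $\delta$. When $\delta=0$, a single projection gives a global minimizer.

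Piecewise sequential quadratic programming (PSQP) [15] takes each step on one branch. Jiang and Ralph [12] showed that, near a solution, one quasi-Newton matrix can serve all adjacent branches. Their BFGS and DFP methods converge superlinearly given a unique common multiplier, a positive definite Hessian of the Lagrangean and a good initial matrix. Nurkanović [16] has recently analyzed the local behaviour of the variant that keeps complementarity in the subproblems. Thus the number of branches does not affect the local rate. Condition (2) asks for these favourable circumstances everywhere, with the identity as the approximate Hessian. Does the number of branches then cease to matter globally?

Methods that reach stationary points from remote starting points are studied in [8, 9, 11, 14, 20], among others. Linear rates for projection methods on complementarity sets appear in [2, 25], where they are local or involve error bound constants of the instance. The lower bounds and hardness results of [1, 6, 7, 10, 23] use nonconvex objectives, which (2) excludes.

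We show that the answer changes when $1/\delta$ is polylogarithmic in $m$. Normalize (1) by $\|\nabla f(0)\|\le1$.

- If $\delta\le1/(12(6+\log_2m))$, then $\lceil\log_2(1/\varepsilon)\rceil+1$ gradient evaluations give an $\varepsilon$-B-stationary point (Theorem 3.1).
- If $\delta\ge C(\log m)^{-1/8}$ and $m$ is large, every randomized method needs $2^{m^{1/3}}$ evaluations in the worst case for $\varepsilon=2^{-\sqrt m}$. This holds with exact Hessians and for the weaker notion of M-stationarity. For fixed $\delta>0$ the bound is $2^{\Omega(\sqrt m)}$ (Theorem 6.1).
- For every fixed $\delta>0$, with $\varepsilon$ given in binary and $f,\nabla f$ computable in polynomial time, finding an $\varepsilon$-M-stationary point is PLS-hard (Theorem 6.2).

Consequently no fixed accuracy of the initial matrix, combined with any update or globalization, gives a worst-case evaluation bound polynomial in $m$ and $\log(1/\varepsilon)$. Both negative results come from an embedding of arbitrary local search problems into (1)–(2). The objectives it produces are not quadratic, and its constants are very large.

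Section 2 collects definitions and an extension theorem. Section 3 presents the algorithm. Section 4 constructs a block of complementary pairs that responds strongly to a weak linear perturbation. Section 5 assembles such blocks into the embedding, and Section 6 derives the lower bounds. One calculation is left to the Appendix.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $a_+=\max\{a,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Auxiliary symbols are local to each section; the Appendix uses those of Section 4.

## 2 Preliminaries

### 2.1 Branches and stationarity conditions

A branch is described by a sign vector $s\in\{\pm1\}^m$. The sign $s_i=+1$ *selects* $x_i$ and imposes $y_i=0$, and $s_i=-1$ does the reverse. The projection $P_s$ onto the branch keeps the positive part of the selected entry of each pair and sets the other entry to zero.

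We call $W(z)=z-\nabla f(z)$ the *field* and write $(u_i,v_i)$ for its $i$th pair. By (2), $W$ is $\delta$-Lipschitz. The PSQP step from $z$ on the branch $s$, with the identity as matrix, leads to $P_sW(z)$.

A feasible point $z$ is *B-stationary* if, for every $i$,

$$x_i>0\Rightarrow x_i=u_i,\qquad y_i>0\Rightarrow y_i=v_i,\qquad x_i=y_i=0\Rightarrow u_i,v_i\le0 .$$

For (1) this is the same as strong stationarity [19] and, since $f$ is convex, as local optimality. The point is *M-stationary* if the last conclusion is weakened to "$u_i,v_i\le0$ or $u_iv_i=0$". It is *$\varepsilon$-B-stationary* or *$\varepsilon$-M-stationary* if it has the corresponding property for $f(z)-e^Tz$ for some $\|e\|\le\varepsilon$. This perturbation adds $e$ to the field.

**Lemma 2.1**

(i) *If $z=P_sW(z)$, and no pair of $W(z)$ has its selected entry $\le0$ and its other entry $>0$, then $z$ is B-stationary.*

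(ii) *If $z$ is M-stationary, then $z=P_sW(z)$ for some $s$ such that no pair of $W(z)$ has its selected entry $<0$ and its other entry $>0$.*

**Proof.** Part (i) follows from the definition. For (ii), select the positive variable of a pair if there is one. Otherwise select a zero entry of the field if there is one. In the remaining case both entries are negative and either choice works. □

Let $\mathcal C(m,\delta)$ be the set of $C^2$ functions satisfying (2) and $\|\nabla f(0)\|\le1$. One *evaluation* returns $f$, $\nabla f$ and $\nabla^2f$ at any chosen point of $\Re^{2m}$. Between evaluations a method may use random bits and unlimited computation.

### 2.2 An extension theorem

Suppose values $\psi(z)$ and vectors $G(z)$ are given on a subset $E$ of a Euclidean space, and that for all $z,z'\in E$,

$$\psi(z')\le\psi(z)+\tfrac12(G(z)+G(z'))^T(z'-z)+\tfrac M4\|z'-z\|^2-\tfrac1{4M}\|G(z')-G(z)\|^2 .$$

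Wells' theorem [24], see also [4, Theorem 3.4], says that $\psi$ extends to the whole space with an $M$-Lipschitz gradient equal to $G$ on $E$. Taking $M=5\kappa$ gives the form we need.

**Lemma 2.2 ([24])** *Suppose that for all $z,z'\in E$ we have $\|G(z')-G(z)\|\le\kappa\|z'-z\|$ and*

$$\left|\psi(z')-\psi(z)-\tfrac12(G(z)+G(z'))^T(z'-z)\right|\le\kappa\|z'-z\|^2 .$$

*Then $\psi$ has an extension whose gradient is $5\kappa$-Lipschitz and equals $G$ on $E$.*

Interpolation of this kind is an established way to build worst-case objectives; see [22].

## 3 A Piecewise Method and Global Linear Convergence

Changing the selected variable of a pair makes the iterate jump, and one jump can trigger others. We prevent cascades by making the switching test slightly stricter at each iteration, so that a sizeable pair switches only if its field has just moved substantially. In effect a pair of given size needs this protection for only $O(\log m)$ iterations. Spending a fixed slack over successive scales is reminiscent of [5].

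Let $\gamma=1/(6+\log_2m)$.

**Algorithm: PSQP with moving thresholds**

**Step 1.** Choose $z^0\in\Re^{2m}$. Let $s^0$ select a largest entry in each pair of $W(z^0)$. Let $z^1=P_{s^0}W(z^0)$ and $\Delta_0=\|z^1-z^0\|$. Stop if $\Delta_0=0$. Let $\theta_0(b)=b$ and $k=1$.

**Step 2.** Let $\Delta_k=2^{-k}\Delta_0$, $\rho_k=\Delta_k/(3\sqrt m)$ and
$$\theta_k(b)=\theta_{k-1}(b)-\gamma\min\{(b-\rho_k)_+,\Delta_k\}\qquad(b\ge0).$$

**Step 3.** In pair $i$ of $W(z^k)$, let $a_i$ be the positive part of the entry selected by $s^{k-1}$, and $b_i$ the positive part of the other entry. Set $s_i^k=-s_i^{k-1}$ if $a_i<\theta_k(b_i)$, and $s_i^k=s_i^{k-1}$ otherwise.

**Step 4.** Let $z^{k+1}=P_{s^k}W(z^k)$, increase $k$ by one and return to Step 2.

In contrast with [12], the new branch need not contain the current iterate. If the algorithm stops in Step 1, then $z^0$ is B-stationary by Lemma 2.1(i), and we regard the sequence as constant.

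**Theorem 3.1** *Let (2) hold with $\delta\le1/(12(6+\log_2m))$. For every $z^0$, the iterates converge to a local minimizer $z^*$ of (1), with $\|z^k-z^*\|\le2^{1-k}\Delta_0$, and $z^{k+1}$ is $\delta2^{-k}\Delta_0$-B-stationary. In particular, if $f\in\mathcal C(m,\delta)$, $z^0=0$ and $0<\varepsilon\le1$, then $\lceil\log_2(1/\varepsilon)\rceil+1$ gradient evaluations give an $\varepsilon$-B-stationary point.*

**Proof.** For given $b$, at most $1+\log_2(4\sqrt m)=1/(2\gamma)$ indices $j$ satisfy $\rho_j<b<\rho_j+\Delta_j$. So the slopes of the piecewise linear function $\theta_k$ lie in $[1/2,1]$. Since $\theta_k(0)=0$, we have $b/2\le\theta_k(b)\le b$.

Let $a_i^k$ and $b_i^k$ be the positive parts of the selected and the other entry of $W(z^k)$, now with respect to $s^k$. Then

$$a_i^k\ge\theta_k(b_i^k).\tag{3}$$

Indeed, if $k=0$ or the pair has just switched, then $a_i^k\ge b_i^k$. Otherwise (3) is the outcome of the test in Step 3.

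We prove $\|z^{k+1}-z^k\|\le\Delta_k$ by induction, the case $k=0$ being a definition. Let $d_i$ be the norm of pair $i$ of $W(z^k)-W(z^{k-1})$. Then

$$\|d\|\le\delta\Delta_{k-1}\le\gamma\Delta_k/6 .$$

If pair $i$ switches at iteration $k$, then (3) for $k-1$ gives

$$\gamma\min\{(b_i-\rho_k)_+,\Delta_k\}=\theta_{k-1}(b_i)-\theta_k(b_i)<\theta_{k-1}(b_i)-a_i\le\sqrt2\,d_i .$$

As $\sqrt2d_i<\gamma\Delta_k$, it follows that $a_i<b_i\le\rho_k+\sqrt2d_i/\gamma$. Hence

$$\|P_{s^k}W(z^k)-P_{s^{k-1}}W(z^k)\|\le\sqrt{2m}\,\rho_k+\frac{2\|d\|}\gamma\le\frac{\sqrt2+1}3\Delta_k .$$

Also $\|P_{s^{k-1}}W(z^k)-z^k\|\le\|d\|\le\Delta_k/36$. The two bounds add up to less than $\Delta_k$. This completes the induction and proves convergence at the stated rate.

By (3), $a_i^k\ge b_i^k/2$. Lemma 2.1(i) shows that $z^{k+1}$ is B-stationary for the perturbation $e=W(z^k)-W(z^{k+1})$, and $\|e\|\le\delta\Delta_k$. Along a subsequence on which $s^k$ is constant, the same relations pass to the limit, so $z^*$ is B-stationary. Finally, $\Delta_0\le\|\nabla f(0)\|$ when $z^0=0$. □

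**Remark 3.1** Positive diagonal scalings preserve the feasible set. So $I$ may be replaced by a known positive diagonal matrix $B$, with (2) imposed on $B^{-1/2}\nabla^2f\,B^{-1/2}$ and distances measured in the scaled variables.

## 4 Sliders

On a fixed branch, a small linear perturbation of $f$ moves the minimizer only a little. We now construct a problem in which a small perturbation $-\tau\ell^Tz$ places *every* stationary point well to one side of the hyperplane $\ell^Tz=0$, the side being given by the sign of $\tau$. We call it a slider.

**Proposition 4.1** *Let $0<\delta,\varphi\le1/2$. There exist $m_0\le\exp(C\varphi^{-2}\delta^{-4})$, a vector $\ell\in\Re^{2m_0}$ with $\|\ell\|=2$, and a $C^2$ function $h$ on $\Re^{2m_0}$ with $\|\nabla^2h-I\|\le\delta$ and $\|\nabla h(0)\|\le C$, having the following property. If $|\tau|\le1/2$ and $z$ is $m_0^{-3}$-M-stationary for $h(z)-\tau\ell^Tz$, then*

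$$|\ell^Tz|\le3,\qquad\text{and}\qquad \operatorname{sign}(\tau)\,\ell^Tz\ge\tfrac12\ \text{ if }\ |\tau|\ge\varphi .$$

*Moreover, $\ell$ is rational and $h$ is piecewise polynomial with rational data.*

The plan is to prescribe the minimizer and its field for every branch and every relevant $\tau$, and then to apply Lemma 2.2.

Let $L$ be the least positive even integer with $\zeta:=\varphi^{-1/2}L^{-1/4}\le c\delta$, where $c$ is sufficiently small, and let $K=2^L$. Take a complete binary tree with $K$ leaves, and identify each node with the set of leaves below it. An internal node $B$ has children $B^+$ and $B^-$. Its Haar vector $\chi_B\in\Re^K$ equals $\pm1$ on $B^\pm$ and vanishes elsewhere.

Every node, leaves included, carries one complementary pair. For the moment there is also one free variable $t$, which $P_s$ leaves unchanged. The index $i$ runs over leaves and $B$ over internal nodes. Define $\ell_0$, of norm $\sqrt{3K}$, by

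$$\ell_0^Tz=\sum_i(x_i-y_i)+\sqrt K\,t .$$

A *state* $\sigma=(s,\tau)$ consists of a branch $s$ and a number $\tau$ with $\varphi\le|\tau|\le1/2$. Leaf $i$ is *wrong* if $s_i\tau<0$. Node $B$ *points* to its child $B^{s_B}$. We attach a field $W^\sigma$ and a point $z^\sigma$ to each state.

*Leaves.* Let

$$\eta=\frac1L\sum_Bs_B\chi_B\in[-1,1]^K .$$

We use a classical feature of Haar sums: $\|\eta\|^2$ is only $K/L$, yet $\eta_i=1$ at the leaf reached by following the pointers from the root. For $\tau>0$ set

$$W_i^\sigma=\left(\sqrt{(1-\eta_i)^2(1-\tau)^2+4\tau},\ \ (1-\eta_i)(1-\tau)\right).\tag{4}$$

For $\tau<0$, use $|\tau|$ in (4) and exchange the two entries. In both cases $W_i^\sigma=(u_i,v_i)$ satisfies $u_i^2-v_i^2=4\tau$.

*Internal nodes.* Each wrong leaf sends one unit of flow towards the root, and each node other than the root absorbs flow up to a capacity. Precisely, the inflow $q$ of a leaf is $1$ if it is wrong and $0$ otherwise, and

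$$a(A)=\min\left\{q(A),\frac{|A|}{4L}\right\},\qquad q(B)=\sum_{A\in\{B^+,B^-\}}\big(q(A)-a(A)\big).\tag{5}$$

With $\rho_B^2=\varphi|B|L^{-3/2}$, set

$$g_B=\frac{8L}{|B|}\big(a(B^+)-a(B^-)\big)\in[-1,1],\qquad W_B^\sigma=\rho_B\,(1+g_B,\ 1-g_B).\tag{6}$$

*The point.* The pairs of $z^\sigma$ are those of $P_sW^\sigma$. Its coordinate $t$, which is also the $t$-coordinate of $W^\sigma$, is defined by

$$\ell_0^Tz^\sigma=\sum_is_i+2K\tau .\tag{7}$$

Call a state *blocked* if some pair of $W^\sigma$ has selected entry zero. The other entry of that pair is then $2\sqrt{|\tau|}$ or $2\rho_B$, and so exceeds $1/K$.

**Lemma 4.1** *If $\sigma$ is not blocked, then $\operatorname{sign}(\tau)\sum_is_i\ge K/2$.*

**Proof.** Otherwise more than $K/4$ leaves are wrong. The capacities add up to $K/4$, so the root has positive inflow.

If $q(B)>0$, then a child of $B$ is saturated. If the child to which $B$ points had zero inflow, then (6) would give $g_B=-s_B$ and $\sigma$ would be blocked. Hence the inflow stays positive along the path of pointers, which therefore ends at a wrong leaf $i$. Since $\eta_i=1$, the selected entry in (4) is zero, a contradiction. □

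Let $\widehat W^\sigma$ be $W^\sigma$ with every zero entry of a pair replaced by $-1/K$. We still have $z^\sigma=P_s\widehat W^\sigma$. The next lemma is proved in the Appendix.

**Lemma 4.2** *There is a function $\psi$ with $C\zeta$-Lipschitz gradient such that $\nabla\psi(z^\sigma)+\tau\ell_0=\widehat W^\sigma$ for every state $\sigma=(s,\tau)$.*

**Proof of Proposition 4.1.** We may assume that $\nabla\psi$ is $\frac12$-Lipschitz. Since $z^\sigma$ and $\widehat W^\sigma$ have norm at most $C\sqrt K$, so does $\nabla\psi(0)$.

The minimizer $z(s,\tau)$ of $\frac12\|z\|^2-\psi(z)-\tau\ell_0^Tz$ on the branch $s$ is the fixed point of the contraction $z\mapsto P_s(\nabla\psi(z)+\tau\ell_0)$. It equals $z^\sigma$ whenever $\sigma=(s,\tau)$ is a state. Adding the optimality inequalities for two values of $\tau$ shows that $\ell_0^Tz(s,\tau)$ is nondecreasing in $\tau$. Thus (7) gives $|\ell_0^Tz(s,\tau)|\le2K$ for all $|\tau|\le1/2$.

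Let $z$ be $1/(4K)$-M-stationary for this objective, where stationarity in $t$ has its usual meaning. Choose $s$ by Lemma 2.1(ii). By the contraction property, $z$ is within $1/(2K)$ of $z(s,\tau)$, and the perturbed field at $z$ is within $1/(2K)$ of the field at $z(s,\tau)$. In particular $|\ell_0^T(z-z(s,\tau))|\le1$, so $|\ell_0^Tz|\le3K$.

Suppose also that $|\tau|\ge\varphi$. If $(s,\tau)$ were blocked, some pair of the perturbed field would have a negative selected entry and a positive other entry, contrary to the choice of $s$. Lemma 4.1 and (7) therefore give

$$\operatorname{sign}(\tau)\,\ell_0^Tz\ge K/2+2K\varphi-1\ge K/2 .$$

Three adjustments remain. First, replace $t$ by $x_0-y_0$ for a new pair, and $\frac12t^2$ by $\frac12(x_0^2+y_0^2)$. This at most doubles the Lipschitz constant of the field. The new pair has perturbed field $(F+e_1,-F+e_2)$, where $F$ was the field of $t$. Every case of M-stationarity gives $|x_0-y_0-F|\le\max\{|e_1|,|e_2|\}$, so the preceding conclusions persist. There are now $m_0=2K$ pairs.

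Second, substitute $\sqrt Kz$ for $z$ and divide the objective by $K$. It takes the form $h(z)-\tau\ell^Tz$, with $\ell$ rational and of norm $2$. The required inequalities hold with tolerance $K^{-3/2}/4\ge2m_0^{-3}$.

Third, we smooth $h$. Up to a constant, $h(z)=\frac12\|z\|^2-b^Tz-\psi_0(z)$, where $\|b\|\le C$, both $\psi_0$ and $\nabla\psi_0$ vanish at $0$, and $\nabla\psi_0$ is $C\zeta$-Lipschitz. Let $R$ be a large absolute integer. Mollification and Weierstrass approximation give a rational polynomial $p$ with $p(0)=0$ and $\nabla p(0)=0$ such that

$$\|\nabla^2p\|\le C\zeta,\qquad\|\nabla p-\nabla\psi_0\|\le m_0^{-3}/2$$

on the ball of radius $2R$. Replace $b$ by a rational vector within $m_0^{-3}/2$. Replace $\psi_0$ by the product of $p$ and a fixed $C^2$ piecewise polynomial function of $\|z\|^2/R^2$ that is $1$ for $\|z\|\le R$ and $0$ for $\|z\|\ge2R$.

The product rule gives $\|\nabla^2h-I\|\le C\zeta\le\delta$. The approximately stationary points in question satisfy $\|z\|\le\|b\|+\frac12\|z\|+2$, so they lie in the ball of radius $R$. There the gradient has changed by at most $m_0^{-3}$, which the tolerance absorbs. □

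## 5 Embedding Local Search

A *local search instance* of size $p$ consists of maps

$$S:\{0,1\}^p\to\{0,1\}^p,\qquad \mathrm{val}:\{0,1\}^p\to\{0,\ldots,2^p-1\}.$$

A *solution* is a string $w$ with $\mathrm{val}(S(w))\le\mathrm{val}(w)$. A *query* at $w$ returns $S(w)$ and $\mathrm{val}(w)$. When the maps are given by Boolean circuits, finding a solution is the generic complete problem of the class PLS [13].

**Proposition 5.1** *Let $0<\delta\le1/2$ and $p\ge1$. There are $m\le\exp(C\delta^{-8})p^2$ and $\varepsilon\ge\exp(-C(p+\delta^{-8}))$ such that every local search instance of size $p$ determines some $f\in\mathcal C(m,\delta)$ with the following properties.*

(i) *From any $\varepsilon$-M-stationary point of $f$, a solution can be read off without queries.*

(ii) *An evaluation of $f$ can be carried out with $4p+2$ queries.*

(iii) *For fixed $\delta$ and instances given by circuits, the reading in (i) and the evaluation in (ii) take polynomial time at rational points.*

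Strings will be stored in registers of sliders, on geometrically decreasing scales. A gain of $2^j$ in value is obtained from two gains of $2^{j-1}$, in the manner of Savitch's recursion [18]. As in [17], an error-correcting code keeps different strings apart.

### 5.1 The construction

At each solution $w$, redefine $S(w)=w$ and $\mathrm{val}(w)=+\infty$. The modified maps cost two queries per string. For $0\le j\le p$, write $w\prec_jw'$ if $\mathrm{val}(w')\ge\mathrm{val}(w)+2^{p-j}$. Then

$$w\prec_pS(w),\qquad w\prec_jw'\prec_jw''\ \Rightarrow\ w\prec_{j-1}w'',\qquad w\prec_0w'\ \Rightarrow\ w'\text{ is a solution}.\tag{8}$$

By [21] there are an absolute rational $\omega\in(0,1)$ and codes $w\mapsto c^w\in\{\pm1\}^n$, with $n\le Cp$, that can be encoded, and decoded from any $\omega n$ errors, in polynomial time. After padding, $n$ is a perfect square.

Fix four $C^2$ piecewise polynomial functions on $\Re$, with rational data and compactly supported derivatives:

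- $\chi$ is odd and nondecreasing, $|\chi|\le1$, $\chi(1/2)\ge1-\omega/8$, and $\chi_0:=\min_{[-3,3]}\chi'>0$;
- $\alpha$ is nonincreasing, equals $7-d$ for $d\in[0,13/2]$, and vanishes on $[8,\infty)$;
- $\beta$ is nonincreasing, equals $1$ on $(-\infty,2]$, and vanishes on $[3,\infty)$;
- $\vartheta$ is the identity on $[-1,1]$, and $0\le\vartheta'\le1$.

Let $\lambda>0$ be a small absolute rational constant, and $R_k=\lambda^k$. Let $\mu\in[c\delta/2,c\delta]$ be rational, with $c$ small. Take $h,\ell,m_0$ from Proposition 4.1 with parameters $\delta/2$ and $\varphi=\chi_0\lambda^8\mu^2$. Then $m_0\le\exp(C\delta^{-8})$.

For $k=1,\ldots,2p$, *register* $k$ consists of $n$ blocks $z^{k,i}\in\Re^{2m_0}$ and one further pair $(\hat x_k,\hat y_k)$. Put

$$t_k=\hat x_k-\hat y_k,\qquad r_{k,i}=\frac{\sqrt n}{R_k}\ell^Tz^{k,i},\qquad \xi_{k,i}=\chi(r_{k,i}),\qquad d_k(w)=\frac8{\omega n}\sum_{i=1}^n(1-c_i^w\xi_{k,i}).$$

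At most one string has $d_k(w)\le8$, and it is found by decoding the signs of the $\xi_{k,i}$.

Registers $2j-1$ and $2j$ form *level* $j$. We define vectors indexed by strings: $\pi_j$ describes the string from which level $j$ starts, $A_k$ the strings that register $k$ accepts, and $b_k$ the string that it holds. Let $\mathbf 1_w$ be the unit vector at $w$, and let $\pi_1$ be the unit vector at the zero string. For $j=1,\ldots,p$ and $k\in\{2j-1,2j\}$, set

$$A_{2j-1}(w)=\sum_{w'\prec_jw}\pi_j(w'),\qquad A_{2j}(w)=\sum_{w'\prec_jw}b_{2j-1}(w'),$$

$$b_k(w)=A_k(w)\beta(d_k(w)),\qquad a_k=\sum_wA_k(w)\alpha(d_k(w))-2,$$

$$\pi_{j+1}(w)=b_{2j-1}(w)+\pi_j(w)\Big(1-\sum_{w':\,w\prec_jw'}\beta(d_{2j-1}(w'))\Big).$$

By induction, $\pi_j$ is a probability vector, $0\le A_k\le1$, $b_k$ is nonnegative with sum at most $1$, and $-2\le a_k\le5$.

Each level is guided by the next one. For $j<p$ let $g_{2j-1}=g_{2j}=b_{2j+2}$. For the last level let $g_{2p-1}=g_{2p}=\sum_w\pi_{p+1}(w)\mathbf 1_{S(w)}$. The objective is

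$$f=\sum_{k=1}^{2p}\left[\frac{R_k^2}n\sum_{i=1}^nh\Big(\frac{\sqrt n\,z^{k,i}}{R_k}\Big)+\frac{\hat x_k^2+\hat y_k^2}2-\mu R_k(\hat x_k+\hat y_k)\right]+\Phi,$$

where

$$\Phi=\sum_{k=1}^{2p}R_k^2\left[\mu^2\Big(\frac{a_k^2}2-a_k\Big)-\mu a_k\vartheta\Big(\frac{t_k}{R_k}\Big)\right]+\mu^2\sum_{k=1}^{2p}R_{k+4}^2\,g_k^Td_k .\tag{9}$$

**Lemma 5.1** *There is an absolute constant $C_0\ge1$ such that the following hold whenever $\lambda\le1/(2C_0)$, with $C$ independent of $\lambda$.*

(i) $\|\nabla\Phi\|\le C$ *and* $\|\nabla^2\Phi\|\le C\mu$ *everywhere.*

(ii) *The quantity $a_l$ depends on $\xi_{k,i}$ only if $l\ge k$, and $g_l^Td_l$ only if $l\ge k-3$. In these cases the partial derivatives are at most $C\,C_0^{l-k+4}/n$ in absolute value.*

**Proof.** Use the maximum norm for $A_k$ and $d_k$, and the $\ell^1$ norm for the other vectors indexed by strings. All of them are bounded by an absolute constant.

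Differentiate along a direction $v$ whose component in register $k$ is $v_k$. By the Cauchy–Schwarz inequality, the first and second derivatives of $d_k$ are bounded by $C\|v_k\|/R_k$ and $C\|v_k\|^2/R_k^2$. The same holds for $\vartheta(t_k/R_k)$. It also holds for $\alpha(d_k)$ and $\beta(d_k)$, because at most one string contributes to them at any point.

The quantities of stage $k$ are $A_k$, $b_k$, $a_k$ and, when $k=2j-1$, $\pi_{j+1}$. They arise from those just considered and from earlier stages by a bounded number of linear and bilinear operations of bounded norm. For a suitable $C_0$, their first and second derivatives are therefore bounded by $\Lambda_k$ and $\Lambda_k^2$, where

$$\Lambda_0=0,\qquad\Lambda_k=C_0(\Lambda_{k-1}+\|v_k\|/R_k),$$

with $v_k=0$ for $k>2p$. Since $R_k\Lambda_k\le C_0\sum_{l\le k}2^{l-k}\|v_l\|$, Young's inequality gives $\sum_kR_k^2\Lambda_k^2\le4C_0^2\|v\|^2$.

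The term $g_k^Td_k$ involves only stages up to $k+3$. Hence the second derivative of $\Phi$ is at most $C\mu\sum_kR_k^2\Lambda_k^2$ in absolute value, and the first is at most $C\sum_kR_k^2\Lambda_k$. This proves (i).

For (ii), run the same recursion for the derivative in $\xi_{k,i}$, starting from the bound $C/n$ for the derivative of $d_k$. □

Thus $f$ satisfies (2) when $\mu/\delta$ is small enough, and $\|\nabla f(0)\|\le C$.

### 5.2 The stationary points

Fix an $\varepsilon$-M-stationary point of $f$, where

$$\varepsilon=R_{2p}\min\{\mu\lambda^9,\ m_0^{-3}/\sqrt n\}.$$

**Lemma 5.2** *Suppose that $A_k$ takes only the values $0$ and $1$. Then one of the following holds.*

(i) $b_k=\mathbf 1_w$ *for some $w$ with $A_k(w)=1$, and $c_i^wr_{k,i}\ge1/2$ for all $i$.*

(ii) $b_k=0$, *and there is no $w$ with both $g_k=\mathbf 1_w$ and $A_k(w)=1$.*

**Proof.** First consider the pair $(\hat x_l,\hat y_l)$ of an arbitrary register. Up to errors of size $\varepsilon$, its perturbed field has the entries $\mu R_l(1\pm a_l\vartheta')$. So $|t_l|\le7\mu R_l\le R_l$, and $\vartheta$ acts as the identity. The two entries have positive sum. M-stationarity therefore forces one of them to vanish when $\hat x_l=\hat y_l=0$. In all cases there is $|e_l|\le\lambda^9$ such that

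$$\frac{t_l}{\mu R_l}=a_l+1+e_l\ge0\quad(\textit{on})\qquad\text{or}\qquad\frac{t_l}{\mu R_l}=a_l-1+e_l\le0\quad(\textit{off}).$$

Accordingly, the partial derivative of (9) with respect to $a_l$ is

$$-\mu^2R_l^2(2+e_l)\quad(\textit{on}),\qquad-\mu^2R_l^2e_l\quad(\textit{off}).\tag{10}$$

Let $F_i=-(n/R_k^2)\,\partial\Phi/\partial\xi_{k,i}$. By (10) and Lemma 5.1(ii), the dependence through $a_k$ contributes at most $C\mu^2$ to $|F_i|$. All other contributions form geometric series with sum at most $C\lambda^2\mu^2$.

The rescaled block $\sqrt n\,z^{k,i}/R_k$ is $m_0^{-3}$-M-stationary for $h(z)-\tau\ell^Tz$ with $\tau=\chi'(r_{k,i})F_i$, and $|\tau|\le C\mu^2\le1/2$. Proposition 4.1 gives $|r_{k,i}|\le3$, so $\chi'(r_{k,i})\ge\chi_0$. By the choice of $\varphi$, it then gives, for any string $w$,

$$c_i^wF_i\ge\lambda^8\mu^2\ \ \forall i\quad\Longrightarrow\quad c_i^wr_{k,i}\ge\tfrac12\ \ \forall i\quad\Longrightarrow\quad d_k(w)\le1 .\tag{11}$$

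Suppose register $k$ is on. Then $a_k>-3/2$, so some $w$ has $A_k(w)=1$ and $d_k(w)<13/2$. Hence $\partial a_k/\partial\xi_{k,i}=8c_i^w/(\omega n)$, and for small $\lambda$,

$$c_i^wF_i\ge(8/\omega-C\lambda^2)\mu^2\ge\mu^2 .$$

By (11), alternative (i) holds.

Suppose register $k$ is off. Then $a_k<3/2$, so every accepted string has $d_k(w)>7/2$. Thus $b_k=0$. Under small changes of the $\xi_{k,i}$ alone, $b_k$ remains zero, and $\pi_{j+1}$ remains equal to $\pi_j$ if $k=2j-1$. So $\Phi$ responds to these changes only through $a_k$ and through the factor $d_k$ in $g_k^Td_k$. If $g_k=\mathbf 1_w$, then (10) gives, for small $\lambda$,

$$c_i^wF_i\ge(8\lambda^8/\omega-C\lambda^9)\mu^2\ge\lambda^8\mu^2 .$$

By (11), $d_k(w)\le1$, so $w$ is not accepted. This is alternative (ii). □

**Proof of Proposition 5.1.** By induction on $k$, Lemma 5.2 applies to every register: each $b_k$ is zero or a unit vector, and each $\pi_j$ is a unit vector $\mathbf 1_{o_j}$. Moreover, $o_{j+1}=o_j$ if $b_{2j-1}=0$, and $o_{j+1}=w$ if $b_{2j-1}=\mathbf 1_w$.

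We show for $j=p,p-1,\ldots,1$ that $b_{2j}=\mathbf 1_{w_j}$ for a string $w_j$ with $o_j\prec_{j-1}w_j$. We have

$$g_{2j-1}=g_{2j}=\mathbf 1_w\quad\text{for some $w$ with}\quad o_{j+1}\prec_jw .$$

For $j=p$ this follows from (8), and otherwise from the induction hypothesis.

If $b_{2j-1}=0$, then $o_{j+1}=o_j$ and register $2j-1$ accepts $w$, contrary to Lemma 5.2. So $b_{2j-1}=\mathbf 1_{o_{j+1}}$ with $o_j\prec_jo_{j+1}$. Now register $2j$ accepts $w$, and Lemma 5.2 gives $b_{2j}=\mathbf 1_{w_j}$ with $o_{j+1}\prec_jw_j$. By (8), $o_j\prec_{j-1}w_j$, as claimed.

In particular $w_1$ is a solution, and the signs of the numbers $\ell^Tz^{2,i}$ form its codeword. This proves (i).

Near a given point, the formulas involve the modified maps only at the zero string and at the at most $2p$ strings decoded from the registers. This proves (ii).

For fixed $\delta$, the function $h$ is fixed. The vectors $\pi_j$, $b_k$ and $g_k$ have $O(p)$ nonzero entries, and $A_k$ is needed only at the string decoded from register $k$. The recursion is linear in the vectors of earlier stages, so bit lengths grow only additively. This proves (iii).

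The number of pairs is $m=2p(nm_0+1)$, so the bounds on $m$ and $\varepsilon$ hold. Finally, replace $f(z)$ by $f(Mz)/M^2$ and $\varepsilon$ by $\varepsilon/M$, for a large absolute integer $M$, to obtain $\|\nabla f(0)\|\le1$. □

## 6 Lower Bounds

**Theorem 6.1** *Suppose that a randomized method makes at most $Q$ evaluations and, for every $f\in\mathcal C(m,\delta)$, returns a $2^{-\sqrt m}$-M-stationary point of (1) with probability at least $1/2$.*

(i) *There is an absolute constant $C_1$ such that $Q\ge2^{m^{1/3}}$ whenever $m$ is sufficiently large and $C_1(\log m)^{-1/8}\le\delta\le1/2$.*

(ii) *For each fixed $\delta\in(0,1/2]$ there is $c_\delta>0$ such that $Q\ge2^{c_\delta\sqrt m}$ for all sufficiently large $m$.*

**Proof.** We use a simple version of the hidden path argument for local search [3]. Let $p=3q$ with $q\ge2$, and choose independent uniform keys $\kappa_i\in\{0,1\}^{2q}$ for $0\le i<2^q$. The strings $(i,\kappa_i)$ form a path. The string $(i,\kappa_i)$ has value $i+1$, and its successor is the next string on the path; the last string is its own successor. All other strings have value $0$ and successor $(0,\kappa_0)$. The only solution is the end of the path.

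Let a search algorithm make fewer than $2^q$ queries. Compare the true oracle with one that treats every string as lying off the path until it has been returned as a successor. The second oracle reveals the keys in order, at most one per query, so it never reveals the last. Against it, each query and the final output name an unrevealed path string with probability at most $2^{-2q}$. Unless this happens, the two runs coincide and the algorithm fails. Its success probability is thus at most $2^{-q}<1/2$.

Unused pairs may be added to (1), with objective $\frac12(x_i^2+y_i^2)$. So Proposition 5.1 gives $(4p+2)Q\ge2^{p/3}$ provided that

$$\exp(C\delta^{-8})p^2\le m\qquad\text{and}\qquad C(p+\delta^{-8})\le\sqrt m\,\ln2 .$$

For (i), choose $C_1$ so that $\exp(C\delta^{-8})\le m^{1/4}$, and let $p$ be the largest multiple of $3$ not exceeding $m^{3/8}$. For (ii), take $p$ proportional to $\sqrt m$, with a small factor depending on $\delta$. □

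**Theorem 6.2** *Fix $\delta\in(0,1/2]$. It is PLS-hard to find an $\varepsilon$-M-stationary point of (1), given $\varepsilon>0$ in binary and a polynomial-time procedure evaluating a function $f\in\mathcal C(m,\delta)$ and its gradient. The same holds for $\varepsilon$-B-stationary points.*

**Proof.** Parts (i) and (iii) of Proposition 5.1 give a polynomial-time reduction from local search. B-stationarity implies M-stationarity. □

**Remark 6.1** Finding an approximate KKT point of a function with Lipschitz gradient over a polytope lies in PPAD [7]. Unless PLS is contained in PPAD, the problem in Theorem 6.2 therefore has no polynomial-time reduction to that smooth problem, whether by penalization, smoothing or any other device.

**Remark 6.2** At tolerance $2^{-\sqrt m}$, Theorem 3.1 uses about $\sqrt m$ evaluations, whereas Theorem 6.1 requires $2^{m^{1/3}}$. The transition occurs for $\delta$ between the orders $(\log m)^{-1}$ and $(\log m)^{-1/8}$; we have not determined the exponent. A quadratic objective is identified by one evaluation, so Theorem 6.1 has no quadratic analogue. Whether Theorem 6.2 holds for quadratic objectives at every fixed $\delta>0$ is not settled here.

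## 7 Appendix: Proof of Lemma 4.2

For each state define

$$G^\sigma=W^\sigma-\tau\ell_0,\qquad\psi^\sigma=\tfrac12\|z^\sigma\|^2-K\tau^2+\sum_B\rho_B^2s_Bg_B .$$

Fix two states. We drop the superscripts, mark the second state by primes, and write $\Delta z=z'-z$, and likewise for other quantities. A node is *flipped* if its two signs differ. Let $H$ be the number of flipped leaves, and put

$$D^2=\varphi H+\sum_{B\text{ flipped}}\rho_B^2+K(\Delta\tau)^2 .$$

We estimate both expressions in Lemma 2.2 in terms of $D$, and then compare $D$ with $\|\Delta z\|$.

**(a) The gradients.** Orthogonality of the Haar vectors gives

$$\|\eta\|^2=\frac KL,\qquad\|\Delta\eta\|^2=\frac4{L^2}\sum_{B\text{ flipped}}|B|\le4\zeta^2D^2 .$$

At a leaf, $G_i=(1,1)+\Gamma_i$ with $\Gamma_i=\Gamma(\eta_i,\tau)$. For $\tau>0$, (4) gives

$$\Gamma(\eta_i,\tau)=\left(\frac{(\eta_i^2-2\eta_i)(1-\tau)^2}{\sqrt{(1-\eta_i)^2(1-\tau)^2+4\tau}+1+\tau},\ \ -\eta_i(1-\tau)\right),$$

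and the case $\tau<0$ is symmetric. Both entries in (4) are $1$-Lipschitz in $\eta_i$, so $\|\Gamma_i\|\le2|\eta_i|$. The displayed formula shows that $\|\partial\Gamma/\partial\tau\|\le C\varphi^{-1/2}|\eta_i|$. If $\tau$ and $\tau'$ have opposite signs, then $|\Delta\tau|\ge2\varphi$ and we use the bound on $\|\Gamma_i\|$ instead. In either case, for the vector $\Gamma=(\Gamma_i)_i$,

$$\|\Delta\Gamma\|\le2\|\Delta\eta\|+C\varphi^{-1}\sqrt{K/L}\,|\Delta\tau|\le C\zeta D .$$

Let $\bar\Gamma_i$ be the selected entry of $\Gamma_i$. Then $x_i-y_i=s_i+\tau+s_i\bar\Gamma_i$. By (7), the $t$-coordinate of $G$ is

$$G_t=t-\sqrt K\tau=-K^{-1/2}\sum_is_i\bar\Gamma_i .$$

The Cauchy–Schwarz inequality yields

$$|\Delta G_t|\le\|\Delta\Gamma\|+\sqrt{2H/K}\,\|\Gamma\|\le C\zeta D+C\sqrt{H/L}\le C\zeta D .$$

For the internal nodes we claim that

$$\sum_B\rho_B^2|\Delta g_B|\le8\zeta^2D^2 .\tag{12}$$

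Suppose first that $\tau\tau'>0$. In (5), both $a(A)$ and $q(A)-a(A)$ are nondecreasing functions of $q(A)$, so

$$|\Delta a(A)|+|\Delta(q-a)(A)|=|\Delta q(A)| .$$

Summing from the leaves upwards gives $\sum_A|\Delta a(A)|\le H$. By (6), the left side of (12) is at most $8\varphi L^{-1/2}H\le8\zeta^2D^2$.

If instead $\tau\tau'<0$, the left side is at most $2\sum_B\rho_B^2=2\varphi KL^{-1/2}$, while $D^2\ge4\varphi^2K$. This proves (12).

Since $\|\Delta G_B\|^2=2\rho_B^2(\Delta g_B)^2\le4\rho_B^2|\Delta g_B|$, we conclude that

$$\|\Delta G\|\le C\zeta D,\qquad\|\Delta W\|\le\|\Delta G\|+\sqrt{3K}\,|\Delta\tau|\le CD .\tag{13}$$

**(b) The values.** Let $X=\Delta\psi-\frac12(G+G')^T\Delta z$. In a given pair, let $\alpha$ be the entry of $W$ selected by $s$ and $\beta$ the other entry. Let $\alpha',\beta'$ be the entries of $W'$ in the same two positions. In the expression

$$\tfrac12\|z'\|^2-\tfrac12\|z\|^2-\tfrac12(W+W')^T\Delta z,$$

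the variable $t$ and the unflipped pairs contribute zero, and each flipped pair contributes $\frac12(\alpha\alpha'-\beta\beta')$. By (7),

$$\tfrac12(\tau+\tau')\,\ell_0^T\Delta z=K(\tau'^2-\tau^2)-(\tau+\tau')\sum_{i\text{ flipped}}s_i .$$

Therefore

$$X=\sum_{\text{flipped pairs}}\tfrac12(\alpha\alpha'-\beta\beta')-(\tau+\tau')\sum_{i\text{ flipped}}s_i+\sum_B\rho_B^2(s_B'g_B'-s_Bg_B).\tag{14}$$

At a flipped internal node, $\frac12(\alpha\alpha'-\beta\beta')=\rho_B^2s_B(g_B+g_B')$, which cancels its term in the last sum. The unflipped terms of that sum are bounded by (12).

At a flipped leaf, $\alpha^2-\beta^2=4s_i\tau$ and $\alpha'^2-\beta'^2=4s_i\tau'$. Hence

$$\tfrac12(\alpha\alpha'-\beta\beta')=s_i(\tau+\tau')+\tfrac14(\Delta\beta+\Delta\alpha)(\Delta\beta-\Delta\alpha).$$

The first term cancels in (14). The entries of $\ell_0$ in this pair sum to zero, so $|\Delta\alpha+\Delta\beta|\le\sqrt2\|\Delta G_i\|$. The second term is thus at most $\frac12\|\Delta G_i\|\|\Delta W_i\|$ in absolute value. By (12) and (13),

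$$|X|\le\tfrac12\|\Delta G\|\|\Delta W\|+8\zeta^2D^2\le C\zeta D^2 .\tag{15}$$

**(c) The distance.** From $t=\sqrt K\tau+G_t$ we obtain $\sqrt K|\Delta\tau|\le\|\Delta z\|+\|\Delta G\|$. Hence $\|\Delta W\|\le C(\|\Delta z\|+\|\Delta G\|)$.

A flipped pair contributes $\alpha^2+\beta'^2$ to $\|\Delta z\|^2$. Moreover, $\alpha^2+\beta^2$ is at least $4\varphi$ at a leaf and at least $2\rho_B^2$ at an internal node. So

$$\Big(\varphi H+\sum_{B\text{ flipped}}\rho_B^2\Big)^{1/2}\le\|\Delta z\|+\|\Delta W\| .$$

With (13), these bounds give $D\le C(\|\Delta z\|+\zeta D)$. Since $\zeta$ is small,

$$D\le C\|\Delta z\| .\tag{16}$$

In particular, distinct states have distinct points.

**(d) The zero entries.** Replace $G^\sigma$ by $\widehat W^\sigma-\tau\ell_0$. This changes it by a vector of norm at most $2K^{-1/2}$.

If $s=s'$ and $\tau\tau'>0$, the change is the same in both states, and it is supported where both $z$ and $z'$ vanish. So $\Delta G$ and $X$ are unaffected.

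Otherwise $D\ge\varphi^{1/2}L^{-3/4}$, whence $2K^{-1/2}\le C/L\le C\zeta D$. Then $\Delta G$ changes by at most $C\zeta D$, and $X$ by at most $C\zeta D\|\Delta z\|$.

By (13), (15) and (16), the modified data satisfy the hypotheses of Lemma 2.2 with $\kappa=C\zeta$. The resulting extension is the required function $\psi$. □
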